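# FALSE STARTS AND THE VALUE OF REASSESSMENT IN SEQUENTIAL ESTIMATION OF A JUMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Molchanov (2003) locate a jump in a regression curve by refining an interval and occasionally retracting a refinement. We determine how much of this reassessment is unavoidable. The response distributions on the two sides of the jump are assumed known, with finite Kullback–Leibler divergences. If the jump is uniformly distributed, every sequential design that achieves error $e^{-\rho n}$ from $n$ observations must make false starts. Their frequency is bounded below by a power of their size, and we find the best possible index. We also find, to first order, the minimax exponent of convergence under any diverging limit on how far the design may retreat. The unrestricted exponent is recovered when that limit reaches a critical power of $n$. For uniform sampling on nested intervals, with no reassessment, the exponent loses a logarithmic factor, and we obtain the exact constant.

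*AMS 2020 subject classifications.* Primary 62L05; secondary 62L12, 62C20.

*Key words and phrases.* Backtracking, changepoint, likelihood ratio, minimax bound, noisy binary search, sequential design.

## 1. Introduction

Suppose a regression curve has a single jump, at $\theta$, and that each of $n$ noisy measurements may be sited after the earlier ones have been seen. Hall and Molchanov (2003) sample on shorter and shorter intervals, and return to an earlier interval whenever a test fails to confirm the jump. They obtain error $e^{-\rho n}$ for any sequence $\rho\to0$, and observe that a fixed $\rho$ is possible if the error distribution is known. They also remark, without proof, that leaving out the reassessment is theoretically suboptimal. This raises the question of whether a better design could avoid the false starts, or at least keep them small. We shall show exactly how far that is possible, in a model with known response distributions whose Kullback–Leibler divergences are finite.

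Without noise there is no difficulty, since bisection attains error $2^{-n}$ and never reverses a decision. To describe the noisy case, say that a design makes a *false start of size $R$* if it places several distinct points in an interval that misses $\theta$ by more than $R$ times its length. Say that it has *reach $R$* if, having placed several distinct points in an interval, it never again samples more than $R$ lengths away from it. These definitions apply to any design, however it is generated.

For the moment let the errors be symmetric. Write $D$ for the divergence between the two response distributions, and $C$ for the capacity of the channel that they define. The constant $C$ is the limiting value of $\rho$ for unrestricted designs. Our results then take the following form.

First, take $\theta$ uniformly distributed. A design that achieves error $e^{-\rho n}$ makes, with probability tending to 1, false starts of size $R$ at no fewer than

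$$nR^{-\xi-o(1)}\quad\text{different scales},\qquad \xi=\frac{D}{2\rho}-1. \tag{1.1}$$

Here $R\to\infty$, and $R\le n^\kappa$ for some $\kappa<1/\xi$. The index $\xi$ is sharp for each $\rho<C$. In particular, every exponentially accurate design makes false starts whose size is a power of $n$.

Second, let the reach be limited to $R\to\infty$, and let the probability of failure be $\alpha\to0$, where $\log(1/\alpha)=o(n^{1/2})$. Then the smallest attainable error is $e^{-H}$, with

$$H\sim n\min\Big\{C,\ \frac D2\,\frac{\log R}{\log(Rn/\alpha)}\Big\}. \tag{1.2}$$

If $\alpha$ decreases more slowly than any power of $n$, additional reach is therefore valuable up to $R=n^{2C/(D-2C)}$, and has no first-order value beyond that point.

Third, if points are spread uniformly over nested intervals, so that nothing is ever retracted, then for the same range of $\alpha$ the best exponent is $H\sim nD/\{2\log(n/\alpha)\}$. Section 3 gives all three results without the assumption of symmetry.

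The unrestricted problem has a long history. Sampling at a posterior quantile is due to Horstein (1963), and was analysed by Burnashev and Zigangirov (1974) and Shayevitz and Feder (2011). Ben-Or and Hassidim (2008) and Gretta and Price (2024) give sharp constants for noisy binary search. Backtracking on a tree, which our construction uses, appears in Feige, Raghavan, Peleg and Upfal (1994); see also Karp and Kleinberg (2007). Uniform sampling on shrinking regions is studied by Lan, Banerjee and Michailidis (2009), for a fixed number of stages, and by Balcan, Beygelzimer and Langford (2009) in active learning. The closest comparison of methods with and without backtracking is that of Lazzaro and Pike-Burke (2025). They give upper bounds for one algorithm of each kind, and lower bounds for unrestricted designs. We know of no earlier lower bound on the extent of backtracking, valid for all designs, and of no earlier form of (1.1) or (1.2).

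The difference $D/2-\rho$ implicit in (1.1) has a counterpart in information theory. It is the exponent with which one special message can be protected while ordinary messages are sent at rate $\rho$. See the "hallucination" bound of Sahai and Draper (2008), the "red-alert" exponent of Borade, Nakiboğlu and Zheng (2009), and Nakiboğlu, Gorantla, Zheng and Coleman (2013). Our test for a single stage borrows that idea, with two special messages, "left of the interval" and "right of the interval." The lower bounds need a different argument, because a general design has no blocks or stages and one observation can serve many scales at once.

## 2. Problem and methodology

### 2.1. Overview of the problem

Let $\theta\in[0,1)$. A *procedure* chooses real design points $x_1,\ldots,x_n$ sequentially, possibly with randomization, and then reports an estimator $\hat\theta$. Given the past, the response $Y_t$ has distribution $F_0$ if $x_t\le\theta$ and $F_1$ if $x_t>\theta$. We assume that $F_0$ and $F_1$ are known and distinct, and that

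$$D_0=D(F_0\|F_1)<\infty,\qquad D_1=D(F_1\|F_0)<\infty,$$

where $D(\cdot\|\cdot)$ is Kullback–Leibler divergence. These assumptions will be referred to as $(\mathrm C_1)$. They allow us to work with strictly positive densities $f_0,f_1$ relative to a common measure.

The main example is $Y_t=\gamma1(x_t>\theta)+\varepsilon_t$, with independent and identically distributed errors. Lower bounds for it apply also to any larger model, such as one with an unknown smooth background or an unknown error distribution. Our matching procedures do use knowledge of $F_0$ and $F_1$.

Write $P_\theta$ for the law of the data, and $P$ for the joint law when $\theta$ is uniform on $[0,1)$. A procedure *attains exponent $H$ at level $\alpha$* if

$$\sup_\theta P_\theta(|\hat\theta-\theta|>e^{-H})\le\alpha .$$

### 2.2. False starts and reach

Fix an integer $q\ge2$. A *cluster at time $t$* is a closed interval $K$ whose endpoints are among $x_1,\ldots,x_t$, and which contains at least $q$ distinct points of that list. It is a *false start of size $R$* for $\theta$ if

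$$\operatorname{dist}(\theta,K)>R|K|.$$

Its *scale* is then the integer $\lfloor-\log\operatorname{dist}(\theta,K)\rfloor$. Let $\mathcal N_q(R)$ be the number of different scales at which false starts of size $R$ have occurred by time $n$. We count scales so that a single episode, such as a dense pilot sample, makes only a small contribution.

The *reach* $\mathcal R_q$ is the maximum of $\operatorname{dist}(x_{t'},K)/|K|$ over $t<t'\le n$ and over clusters $K$ at time $t$. It is zero if there are none. Both $\mathcal N_q$ and $\mathcal R_q$ are nonincreasing in $q$. We prove the lower bounds for every fixed $q$, and the upper bounds for $q=2$.

### 2.3. Likelihood-ratio rule for one stage

The rule has parameters $p\in(0,1)$ and $\beta>0$, and integers $m\ge1$ and $M\ge2$. Rescale the current interval to $[0,1)$, and call $[i/M,(i+1)/M)$, for $0\le i<M$, its $i$th *child*. The rule samples only at the points $0,1/M,\ldots,1$. It returns either a child or the instruction "back."

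*Search.* Draw $U$ uniformly from $[0,1]$, and give a working parameter $\vartheta$ the uniform prior on $[U-1,U+1]$. For $t=1,\ldots,m$, let $z_t$ be the $p$-quantile of the current posterior. Sample at $x_t=\lceil Mz_t\rceil/M$, truncated to $[0,1]$. Update the posterior with the likelihood $f_1(Y_t)$ for $\vartheta<z_t$, and $f_0(Y_t)$ for $\vartheta\ge z_t$.

*Selection.* Call $i$ a candidate if the final posterior density at $i/M$ exceeds $M$. The density is constant on each of at most $m+1$ intervals, and those on which it exceeds $M$ are shorter than $1/M$. So there are at most $m+1$ candidates. If there are none, return "back." Otherwise choose one by bisecting the list, deciding each comparison by the sign of the log-likelihood ratio of $\lceil m^{1/2}\rceil$ replicates at a separating grid point.

*Test.* Return the chosen child if its likelihood, computed from the first $m$ responses, is at least

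$$e^{\beta m}\max\Big\{\prod_{t\le m}f_0(Y_t),\ \prod_{t\le m}f_1(Y_t)\Big\}.$$

Otherwise return "back."

A stage uses at most $m'=m+\lceil m^{1/2}\rceil\lceil\log_2(m+1)\rceil$ observations.

### 2.4. Refinement with limited reassessment

Repeated subdivision of $[0,1)$ gives a tree whose cells at level $l$ have length $M^{-l}$. Start at the root and apply the rule $\ell=\lfloor n/m'\rfloor$ times, moving to a child or to the parent as instructed.

Reassessment is limited by a depth $h\in\{0,1,\ldots,\infty\}$. If $l^*$ is the greatest level visited so far, the *anchor* is the cell at level $\max(l^*-h,0)$ that contains the current cell. An instruction to go back from the anchor is ignored, so successive anchors are nested. The estimator is the midpoint of the final cell. Any unused observations are taken at the last design point.

For this method,

$$\mathcal R_2\le M^{h+1}. \tag{2.1}$$

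To see why, take a cluster $K$. Of its two endpoints, let $x$ be the one sampled at the greater level, $l$ say. Both endpoints are multiples of $M^{-l-1}$, so

$$|K|\ge M^{-l-1}. \tag{2.2}$$

When $x$ was sampled the anchor had length at most $M^{h-l}$. Its closure contains $x$ and all later design points, which gives (2.1).

### 2.5. Methods without reassessment

A *nested uniform* procedure samples in batches. Before each batch it uses the earlier data to choose a batch size and a closed interval of positive length, contained in the previous interval. It then generates the points of the batch so that each one, given the earlier batches, is uniformly distributed on that interval.

The points may be independent, or may form an equally spaced grid with random offset, taken in random order. Batches of size 1 are allowed, and the final estimator is arbitrary.

## 3. Theoretical properties

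For $0\le p\le1$ put $F_p=(1-p)F_0+pF_1$, with density $f_p$, and define

$$I(p)=(1-p)D(F_0\|F_p)+pD(F_1\|F_p),\qquad b(p)=\min\{(1-p)D_0,\ pD_1\}.$$

Both functions are continuous and concave. Their maxima are

$$C=\max_pI(p),\qquad J=\max_pb(p)=(D_0^{-1}+D_1^{-1})^{-1}.$$

The identity $(1-p)D_0=I(p)+D(F_p\|F_1)$ and its mirror image show that $b>I>0$ on $(0,1)$.

Our results are expressed in terms of

$$\rho^*(s)=\max_p\min\{I(p),\,s\,b(p)\},\qquad 0\le s\le1, \tag{3.1}$$

$$\xi(\rho)=\rho^{-1}\max\{b(p):I(p)\ge\rho\}-1,\qquad 0<\rho\le C. \tag{3.2}$$

The function $\rho^*$ is continuous, and $sC\le\rho^*(s)\le sJ$. Evaluating (3.1) at the maximizers of $b$ and of $I$, we find constants $0<s_0\le s_1<1$ such that

$$\rho^*(s)=sJ\quad(s\le s_0),\qquad\rho^*(s)=C\quad(s\ge s_1). \tag{3.3}$$

Also $\xi(\rho)>0$, and $\rho^*\{1/(1+\xi)\}\ge\rho$ if and only if $\xi\le\xi(\rho)$.

The first theorem places no restriction on the design.

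**THEOREM 3.1.** *Assume $(\mathrm C_1)$, and fix $q\ge2$ and $0<\rho\le C$.*

(a) *Let $\xi>\xi(\rho)$, and let $R=R(n)\to\infty$ with $R^\xi\le n$. For every sequence of procedures,*

$$P\{|\hat\theta-\theta|\le e^{-\rho n},\ \mathcal N_q(R)\le nR^{-\xi}\}\to0 .$$

(b) *Let $\rho<C$ and $0<\xi<\xi(\rho)$. The method of Section 2.4, with $h=\infty$ and suitable fixed parameters, satisfies $\inf_\theta P_\theta(|\hat\theta-\theta|\le e^{-\rho n})\to1$. For a constant $c$ it also satisfies*

$$E_\theta\,\mathcal N_2(R)\le c\,nR^{-\xi}\qquad\text{for all }\theta,\ n\text{ and }R\ge1 .$$

A design with limited reach cannot recover from a large false start, and so must proceed slowly enough to avoid one. To quantify this, let $(\mathrm C_2)$ denote the conditions

$$\alpha=\alpha(n)\to0,\qquad\Lambda\equiv\log(n/\alpha)=o(n^{1/2}).$$

They permit $\alpha$ to decrease faster than every power of $n$. Let $H_q(n,\alpha,R)$ be the supremum of the exponents attained at level $\alpha$ by procedures for which $\mathcal R_q\le R$ always holds.

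**THEOREM 3.2.** *Assume $(\mathrm C_1)$ and $(\mathrm C_2)$, and fix $q\ge2$. If $R=R(n)\to\infty$, then*

$$H_q(n,\alpha,R)\sim n\,\rho^*\Big(\frac{\log R}{\log R+\Lambda}\Big).$$

*If $R\ge2$ is fixed, then $H_q(n,\alpha,R)$ lies between two positive constant multiples of $n/\Lambda$ for all large $n$.*

For example, consider the recursion of Hall and Molchanov, started on a fixed interval without a pilot sample. Suppose it uses $m$ equally spaced points per stage, and contracts by an integer factor $M\ge2$ about one of them. Suppose also that it may retreat at most $h$ levels from the deepest level visited. The argument for (2.1) bounds its reach by $4(m+1)M^h$. Hence, for fixed $m$ and $M$, a fixed positive $\rho$ as in their display (4.3) requires $h$ to be at least of order $\log n$.

Finally, let $H_{\mathrm{nest}}(n,\alpha)$ be the supremum of the exponents attained at level $\alpha$ by nested uniform procedures.

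**THEOREM 3.3.** *Under $(\mathrm C_1)$ and $(\mathrm C_2)$,*

$$H_{\mathrm{nest}}(n,\alpha)\sim Jn/\Lambda .$$

Theorem 4.2 of Hall and Molchanov gives exponents $n(\log n)^{-a}$, for $a>2$, with failure probability smaller than every power of $n$. Under $(\mathrm C_1)$, Theorem 3.3 shows that nested uniform procedures achieve that reliability for precisely the exponents that are $o(n/\log n)$. So in this model those particular rates do not need reassessment, whereas no choice of batch sizes or nested intervals yields a fixed $\rho$.

## 4. Examples

Suppose the errors are additive and symmetric. Then $D_0=D_1=D$, and both $I$ and $b$ are maximized at $p=\frac12$. Therefore

$$J=D/2,\qquad\rho^*(s)=\min(C,sJ),\qquad\xi(\rho)=J/\rho-1,$$

which gives (1.1) and (1.2). The same formulae hold for binary responses that are reversed with a fixed probability in $(0,\frac12)$.

For Normal errors with variance $\sigma^2$ we have $J=\gamma^2/(4\sigma^2)$. The simulations of Hall and Molchanov use $\gamma=1$ and $\sigma=0.7$. There $J\approx0.51$ and $C\approx0.20$, so $\xi(C)\approx1.5$. For slowly decreasing $\alpha$, the critical reach is then roughly $n^{2/3}$.

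No moments of the errors are needed. Cauchy errors with scale $\sigma$ have $J=\frac12\log\{1+\gamma^2/(4\sigma^2)\}$.

Finiteness of the divergences cannot simply be dropped, however. If the errors are uniformly distributed, each response reveals its side of the jump with positive probability. Bisection with replication then attains a fixed positive $\rho$ with bounded reach.

## 5. Proofs

### 5.1. Preliminaries for the lower bounds

Let $\mathcal F_t$ be generated by the auxiliary randomization and $Y_1,\ldots,Y_t$, so that $x_t$ is $\mathcal F_{t-1}$-measurable. Let $L_t(\theta)$ be the likelihood of the first $t$ responses. Put $x_{n+1}=\hat\theta$ and

$$T_v=T_v(\theta)=\min\{t\le n+1:|x_t-\theta|\le e^{-v}\},\qquad\min\emptyset=\infty .$$

Under $P_\theta$, the responses at successive design points in a fixed set on one side of $\theta$ form an initial segment of an i.i.d. sequence. We use the law of large numbers in the form $\max_{j\le n}|\sum_{i\le j}(Z_i-EZ_i)|=o(n)$ almost surely, which allows the number of terms to be random.

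The first lemma says that a design rarely crosses many scales in one step.

**LEMMA 5.1.** *For $v\ge0$ and $j\ge2$, $P(T_v=T_{v+j}<\infty)\le8e^{-j}$.*

PROOF. Denote the event by $E(\theta)$, and let $|\theta'-\theta|\le e^{-v}/4$. Before time $T_v(\theta)$ no design point separates $\theta$ from $\theta'$. Hence $P_\theta\{E(\theta)\}=P_{\theta'}\{E(\theta)\}$.

On $E(\theta)$, the point $x_{T_v(\theta)}$ is the first one within $e^{-v}/2$ of $\theta'$. So, for given data and $\theta'$, the values of $\theta$ in question have Lebesgue measure at most $2e^{-v-j}$. Each $\theta$ has a set of partners $\theta'\in[0,1)$ of measure at least $e^{-v}/4$. Integrating over the pairs gives $\frac14e^{-v}P\{E(\theta)\}\le2e^{-v-j}$. ∎

The next lemma bounds the number of scales that can be passed using few observations. Fix $0<\eta\le\frac14$, and put

$$A_u(\theta)=[\theta-e^{-u},\ \theta-(1-\eta)e^{-u}].$$

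For $0\le u\le H$, let $\tau_u=\tau_u(\theta)$ take values in $\{1,\ldots,n,\infty\}$. Assume that it is jointly measurable and that $\{\tau_u=t\}\in\mathcal F_{t-1}$. When $\tau_u\le n$, let $V_u$ be the number of $t<\tau_u$ with $\theta-e^{-u}<x_t\le\theta$.

**LEMMA 5.2.** *Suppose that, for every $\theta'$ and every realization of the data,*

$$\int_0^He^u\,\big|\{\theta:\theta'\in A_u(\theta),\ \tau_u(\theta)\le n\}\big|\,du\le\mu, \tag{5.1}$$

*where $|\cdot|$ is Lebesgue measure. Then, for $\lambda>0$ and with $\alpha'=1$,*

$$\int_0^HP\{\tau_u\le n,\ V_u\le(1-\eta)\lambda/D_0\}\,du\le\frac{\mu e^\lambda\alpha'+2}{\eta}+1+H\omega(\lambda). \tag{5.2}$$

*Here $\omega$ depends only on $\eta,F_0,F_1$, and $\omega(\lambda)\to0$ as $\lambda\to\infty$. If in addition*

$$x_t>\theta-(1-\eta)e^{-u}\quad\text{whenever }\tau_u(\theta)\le t\le n, \tag{5.3}$$

*then (5.2) holds with $\alpha'=P(|\hat\theta-\theta|>e^{-H})$.*

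PROOF. Values $\theta<e^{-u}$ contribute at most 1 to the integral. For other $\theta$, and $\theta'\in A_u(\theta)$, write $\tau=\tau_u(\theta)$ and

$$G=\{\tau\le n,\ L_{\tau-1}(\theta)\le e^\lambda L_{\tau-1}(\theta')\}.$$

Under $P_\theta$ the log-likelihood ratio here is a partial sum, with at most $V_u$ terms, of i.i.d. variables with mean $D_0$. Let $\omega(\lambda)$ be the probability that some partial sum with at most $(1-\eta)\lambda/D_0$ terms exceeds $\lambda$. Then $\omega(\lambda)\to0$, and the $P_\theta$-probability of the event in (5.2) is at most $P_\theta(G)+\omega(\lambda)$.

Let $Q$ be the law under which responses are generated from $\theta$ before time $\tau$, and from $\theta'$ from then on. On $G$ its density relative to $P_{\theta'}$ is at most $e^\lambda$. Hence, for any event $E$,

$$P_\theta(G)=Q(G)\le e^\lambda P_{\theta'}(\{\tau_u(\theta)\le n\}\cap E)+Q(E^c). \tag{5.4}$$

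Average over $\theta'\in A_u(\theta)$, which has length $\eta e^{-u}$, and integrate over $\theta$ and $u$. If $E$ is the whole space, Fubini's theorem and (5.1) give the bound $\mu e^\lambda/\eta$.

Under (5.3), take $E=\{|\hat\theta-\theta'|>e^{-H}\}$. The first term in (5.4) now contributes at most $\mu e^\lambda\alpha'/\eta$. All responses from time $\tau$ on have law $F_1$ under $Q$, so $Q$ does not depend on $\theta'\in A_u(\theta)$. The average of $Q(E^c)$ over $\theta'$ is therefore at most $2e^{u-H}/\eta$. Its integral over $u$ is at most $2/\eta$. ∎

The mirror image of Lemma 5.2 holds for points to the right of $\theta$, with $D_1$ replacing $D_0$.

Let $\hat p$ be the proportion of $x_1,\ldots,x_n$ that exceed $\theta$. The last lemma is a version of the classical strong converse for channel coding.

**LEMMA 5.3.** *For any $\zeta>0$ and any sequence $H=H(n)$,*

$$P\{|\hat\theta-\theta|\le e^{-H},\ nI(\hat p)<H-\zeta n\}\to0 .$$

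PROOF. For fixed $p\in(0,1)$ put $Z_p=\log L_n(\theta)-\sum_t\log f_p(Y_t)$. If the responses were drawn from $F_p$ independently of $\theta$, the event $|\hat\theta-\theta|\le e^{-H}$ would have probability at most $2e^{-H}$. Therefore

$$P(|\hat\theta-\theta|\le e^{-H},\ Z_p\le H-n^{1/2})\le2\exp(-n^{1/2}).$$

By the law of large numbers,

$$Z_p/n=(1-\hat p)D(F_0\|F_p)+\hat pD(F_1\|F_p)+o_p(1)=I(\hat p)+D(F_{\hat p}\|F_p)+o_p(1).$$

The last divergence is at most the divergence between Bernoulli laws with parameters $\hat p$ and $p$. So there is a finite subset of $(0,1)$ which, whatever the value of $\hat p$, contains a $p$ with $D(F_{\hat p}\|F_p)\le\zeta/2$. Apply the two displays to each member of this set. ∎

### 5.2. Proof of the lower bounds in Theorems 3.1 and 3.2

We treat the two theorems together. Put $d=\log R\to\infty$ and $s=d/(d+\Lambda)$, with the following conventions.

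*Case A (Theorem 3.1).* Put $N=nR^{-\xi}\ge1$, $\Lambda=\xi d$ and $H=\rho n$. Let $\mathcal E$ be the event in part (a). Since $\xi>\xi(\rho)$, we have $H=(1+\epsilon)n\rho^*(s)$ for a fixed $\epsilon>0$.

*Case B (Theorem 3.2).* Put $N=1$, $\Lambda=\log(n/\alpha)$ and $H=(1+\epsilon)n\rho^*(s)$, with $\epsilon>0$ fixed. Suppose that, along a subsequence, procedures with $\mathcal R_q\le R$ attain $H$ at level $\alpha$. Let $\mathcal E=\{|\hat\theta-\theta|\le e^{-H}\}$.

It suffices to prove that $P(\mathcal E)\to0$, which in Case B is a contradiction. For $s\ge s_1$ this follows from (3.3) and Lemma 5.3. We may therefore assume that $d=O(\Lambda)$. In both cases $\Lambda\to\infty$, $\Lambda=o(n)$, and $H$ is of exact order $nd/\Lambda$.

Choose $\eta\le\frac14$ with $(1-2\eta)(1+\epsilon)>1$. Put

$$j=d^{1/2},\qquad k=d+3+(q-1)j,\qquad\lambda=k+\Lambda-4\log\Lambda .$$

Then $k/\lambda\sim s$ and $k=o(H)$.

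Define $\tau_u(\theta)=T_{u+k}$ if the following three conditions hold, and $\tau_u(\theta)=\infty$ otherwise.

(i) $T_{u+k}\le n$ and $T_{u+k}-T_{u-2}\le\Lambda^2$.

(ii) By time $T_{u+k}$, at least $q$ distinct design points lie within $w=e^{-u-3}/R$ of $\theta$.

(iii) The false starts of size $2R$ for $\theta$ that are formed before time $T_{u-2}$ occupy at most $N$ scales.

The event $\{\tau_u=t\}$ depends only on $x_1,\ldots,x_t$, and so belongs to $\mathcal F_{t-1}$.

*Step 1: on $\mathcal E$, $\tau_u\le n$ for all $u\in[0,H]$ outside a set of measure $o_p(H)$.*

On $\mathcal E$ we have $T_H\le n+1$. By Lemma 5.1 we may assume, at a cost of $8e^{-j}$ in probability, that $T_{H-j}\le n$. Then $T_{u+k}\le n$ for all $u\le H-j-k$, and we consider only such $u$.

A given $t$ satisfies $T_{u-2}\le t<T_{u+k}$ only if

$$u-2\le-\log\min_{i\le t}|x_i-\theta|<u+k. \tag{5.5}$$

This confines $u$ to an interval of length $k+2$. Hence $\int(T_{u+k}-T_{u-2})\,du\le(k+2)n$, and (i) fails on a set of measure at most $(k+2)n/\Lambda^2=o(H)$.

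With $v=u+d+3$, condition (ii) holds if

$$T_v<T_{v+j}<\cdots<T_{v+(q-1)j}=T_{u+k}.$$

By Lemma 5.1, the set of $u$ on which this fails has expected measure at most $8qe^{-j}H=o(H)$.

In Case A, (iii) holds on $\mathcal E$ by definition. In Case B, let $K$ be a cluster formed before $T_{u-2}$ and not containing $\theta$. Then $\operatorname{dist}(\theta,K)>e^{2-u}$. The bound on the reach, applied to the point $x_{T_{u+k}}$, gives

$$\operatorname{dist}(\theta,K)\le R|K|+e^{-u-k}\le R|K|+\tfrac12\operatorname{dist}(\theta,K).$$

So $K$ is not a false start of size $2R$, and (iii) holds.

*Step 2: condition (5.1) holds with $\mu=32N\Lambda^2e^{-k}$.*

Fix the data and $\theta'$. List the scales of the false starts of size $4R$ for $\theta'$ in order of first appearance. Let $\sigma_1\le\sigma_2\le\cdots$ be the times at which they appear. Now suppose that $\theta'\in A_u(\theta)$ and $\tau=\tau_u(\theta)\le n$.

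Let $K$ be one of these false starts, formed before time $T_{u-2}(\theta)$. Its endpoints are more than $e^{2-u}$ from $\theta$, while $|\theta-\theta'|\le e^{-u}$. Hence $\theta\notin K$, and

$$1-e^{-2}\le\frac{\operatorname{dist}(\theta',K)}{\operatorname{dist}(\theta,K)}\le1+e^{-2},\qquad\operatorname{dist}(\theta',K)>6e^{-u}.$$

Thus $K$ is a false start of size $2R$ for $\theta$, and its scales for $\theta$ and $\theta'$ differ by at most 1. By (iii), at most $3N$ of the $\sigma_i$ precede $T_{u-2}(\theta)$.

By (ii), at time $\tau$ there is a cluster of length at most $2w$ whose distance from $\theta'$ lies between $\frac34e^{-u}-w$ and $2e^{-u}$. Since $\frac38e^3R-\frac12>4R$, it is a false start of size $4R$ for $\theta'$. Since $6/2>e$, its scale differs from all those in the previous paragraph. Therefore $T_{u-2}(\theta)\le\sigma_i\le\tau$ for some $i\le3N+1$. By (i),

$$\tau\in\bigcup_{i\le3N+1}[\sigma_i,\ \sigma_i+\Lambda^2].$$

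This set contains at most $8N\Lambda^2$ integers, and depends on neither $u$ nor $\theta$. For each $t$ in it, $\tau_u(\theta)=t$ requires both

$$|\theta-x_t|\le e^{-u-k}\qquad\text{and}\qquad\tfrac12e^{-u}\le x_t-\theta'\le2e^{-u}.$$

The first requirement confines $\theta$ to a set of measure $2e^{-u-k}$. The second confines $u$ to an interval of length less than 2. So each $t$ contributes at most $4e^{-k}$ to (5.1), as required.

*Step 3: conclusion.*

In Case B, condition (ii) and the bound on the reach keep all design points from time $\tau_u$ on within $(2R+1)w<e^{-u}/4$ of $\theta$. So (5.3) holds, and we may take $\alpha'\le\alpha$. In Case A we take $\alpha'=1$. In both cases $N\alpha'e^\Lambda\le n$, whence

$$\mu e^\lambda\alpha'\le32n/\Lambda^2=o(H).$$

Lemma 5.2 and Step 1 now show that, on $\mathcal E$, we have $\tau_u\le n$ and $V_u>(1-\eta)\lambda/D_0$ for all $u\in[0,H]$ outside a set of measure $o_p(H)$.

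An observation counted by $V_u$ has $x_t\le\theta$ and $T_u\le t<T_{u+k}$. As at (5.5), it is counted on a set of $u$ of measure at most $k$. Integrating over $u$ we obtain, on $\mathcal E$,

$$kn(1-\hat p)\ge\{1-o_p(1)\}(1-\eta)H\lambda/D_0 .$$

The mirror argument gives the same bound for $kn\hat p$, with $D_1$ in place of $D_0$. Consequently, on $\mathcal E$ and outside an event of probability $o(1)$,

$$(1-2\eta)H\le ns\,b(\hat p). \tag{5.6}$$

If $s\le s_0$, the right-hand side is at most $nsJ=n\rho^*(s)$. If $s>s_0$, then $H$ is of order $n$, and Lemma 5.3 allows us to add the inequality $(1-2\eta)H\le nI(\hat p)$ to (5.6). Either way $(1-2\eta)H\le n\rho^*(s)$, which is false by the choice of $\eta$. Hence $P(\mathcal E)\to0$.

Finally, let $R$ be fixed, and suppose that $c_n=\Lambda H_q(n,\alpha,R)/n\to\infty$ along a subsequence. The exponent $H_q$ is nondecreasing in $R$. The result just proved, applied with reach $\exp(c_n^{1/2})$, therefore gives $c_n=O(c_n^{1/2})$, a contradiction. So $H_q(n,\alpha,R)=O(n/\Lambda)$. ∎

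### 5.3. Proof of attainability in Theorems 3.1 and 3.2

We use the following form of the Azuma–Hoeffding inequality. If each of $\ell$ successive events has conditional probability at most $\delta$ given the past, then

$$\Pr(\text{more than }2\delta\ell\text{ of them occur})\le e^{-2\delta^2\ell}. \tag{5.7}$$

**LEMMA 5.4.** *Fix $p\in(0,1)$, $0<r<I(p)$ and $0<\beta<b(p)$. There is a sequence $\delta_m\to0$ such that, whenever $2\le M\le e^{rm}$, the rule of Section 2.3 has the following properties.*

(a) *If $\theta$ is in the current interval, the child containing $\theta$ is returned with probability at least $1-\delta_m$.*

(b) *Otherwise, "back" is returned with probability at least $1-Me^{-\beta m}$.*

PROOF. In (b) all responses have the same law, either $F_0$ or $F_1$. The likelihood ratio of any given child against that law has mean 1. Markov's inequality and a union bound give the result.

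For (a), let $\theta$ lie in child $i$. Then $x_t>\theta$ if and only if $z_t>i/M$. So the search receives data from the working model with $\vartheta=i/M$.

Suppose first that $\vartheta$ is instead drawn from the working prior, with $U$ fixed, and put $S_t=1(z_t>\vartheta)$. Given the earlier responses, $S_t=1$ with probability $p$. Hence the $Y_t$ are independent with law $F_p$. The $S_t$ need not be independent, but we claim that their average converges to $p$ in probability.

Fix $a$, and for $t\ge a-1$ let $\Gamma_t=E(S_a\mid Y_1,\ldots,Y_t)$. Then $\Gamma_{a-1}=p$, and

$$\Gamma_t=\Gamma_{t-1}\frac{f_1(Y_t)}{f_p(Y_t)}\ \text{ if }\Gamma_{t-1}\le p,\qquad1-\Gamma_t=(1-\Gamma_{t-1})\frac{f_0(Y_t)}{f_p(Y_t)}\ \text{ otherwise}.$$

So the law of $\Gamma_t$ depends only on $t-a$. The sequence is a bounded martingale, and

$$|\Gamma_t-\Gamma_{t-1}|\ge\min(\Gamma_{t-1},1-\Gamma_{t-1})\min(p,1-p)\,\frac{|f_1(Y_t)-f_0(Y_t)|}{f_p(Y_t)}.$$

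The last factors are i.i.d. and not almost surely zero, so the limit of $\Gamma_t$ is 0 or 1. For $t>a$, therefore,

$$|\operatorname{cov}(S_a,S_t)|=|E\{(S_a-\Gamma_{t-1})(S_t-p)\}|\le2E\{\Gamma_{t-1}(1-\Gamma_{t-1})\},$$

and this tends to 0 as $t-a\to\infty$. The claim follows from Chebyshev's inequality.

Write $L=\prod_{t\le m}f_{S_t}(Y_t)$. The claim and the law of large numbers give, in probability,

$$\frac1m\log\frac L{\prod f_p(Y_t)}\to I(p),\qquad\frac1m\log\frac L{\prod f_1(Y_t)}\to(1-p)D_0,\qquad\frac1m\log\frac L{\prod f_0(Y_t)}\to pD_1 .$$

The posterior density at $\vartheta$ is $\frac12L/\prod f_p(Y_t)$. So, with probability tending to 1, it exceeds $e^{rm}$ and $L$ passes the test.

Given $\vartheta$ and $U$, the probability that this fails depends only on $\vartheta-U$, and not on $M$. When $\vartheta=i/M$ and $U$ is uniform, the density of $\vartheta-U$ is at most twice its density under the working prior. The failure probability is thus at most doubled, uniformly in $i$ and $M$.

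Finally, each comparison in the selection step errs with probability at most $\{\int(f_0f_1)^{1/2}\}^{\sqrt m}$. The integral is less than 1, and there are $O(\log m)$ comparisons. This proves (a). ∎

*Behaviour of the walk.* Suppose that $p$, $r>0$ and $\xi>0$ satisfy

$$r<I(p),\qquad(1+\xi)r<b(p). \tag{5.8}$$

Choose $\beta$ strictly between $(1+\xi)r$ and $b(p)$. Put $M=\lfloor e^{rm}\rfloor$ and $\pi=Me^{-\beta m}$. Take $m$ fixed and so large that $\pi\le\frac14$ and $2\pi\le M^{-\xi}$.

Let $W$ be the number of levels between the current cell and the smallest cell containing both it and $\theta$. If $W=0$, its next value is at most 1. If $W\ge1$ and the anchor contains $\theta$, then the current cell is not the anchor. In that case, by Lemma 5.4, $W$ increases by 1 with probability at most $\pi$, and otherwise decreases by 1.

Thus $(W-1)_+$ is dominated, up to and including the step at which the anchor first loses $\theta$, by a random walk on the nonnegative integers. This walk starts at 0, moves up with probability $\pi$, and otherwise moves down or stays at 0. It is in turn dominated by its stationary law, which is geometric. So at each stage, for integers $i\ge0$,

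$$P_\theta(W>i,\text{ and all previous anchors contained }\theta)\le\{\pi/(1-\pi)\}^i\le M^{-\xi i}. \tag{5.9}$$

The anchor can lose $\theta$ only when $W>h$. The probability that this ever happens is at most $nM^{-\xi h}$.

Let $\Phi$ be the level of the current cell minus $2W$. While the anchor contains $\theta$, a correct output of the rule increases $\Phi$ by 1, and an incorrect output decreases it by at most 1. At the end, $|\hat\theta-\theta|\le M^{-\Phi}$. Put $\delta=\max(\delta_m,\pi)$. By (5.7),

$$P_\theta\{|\hat\theta-\theta|>M^{-(1-4\delta)\ell}\}\le nM^{-\xi h}+e^{-2\delta^2\ell}.$$

As $m\to\infty$ we have $\delta\to0$ and $(\log M)/m'\to r$. So for each $r'<r$ there are a fixed $m$ and a constant $c'>0$ such that, for large $n$ and every $h$,

$$\sup_\theta P_\theta(|\hat\theta-\theta|>e^{-r'n})\le nM^{-\xi h}+e^{-c'n}. \tag{5.10}$$

*Proof of Theorem 3.1(b).* Take $p$ attaining the maximum in (3.2), and move it slightly towards a maximizer of $I$. Since $\rho<C$ and $\xi<\xi(\rho)$, concavity and continuity give (5.8) for some $r>\rho$. The statement on accuracy is (5.10) with $h=\infty$ and $r'=\rho$.

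Let $K$ be a false start of size $R\ge1$, and let $x$ and $l$ be as at (2.2). When $x$ was sampled, $|x-\theta|\le M^{W-l}$. By (2.2), therefore, $M^{W+1}>R$ at that stage. By (5.9), the expected number of points sampled at such stages is at most $nM^{2\xi}R^{-\xi}$.

Also $\operatorname{dist}(\theta,K)\le|x-\theta|\le2\operatorname{dist}(\theta,K)$, so each such point accounts for at most two scales. The result follows with $c=2M^{2\xi}$. ∎

*Completion of the proof of Theorem 3.2.* Passing to subsequences, assume that $s=\log R/(\log R+\Lambda)$ converges to some $s_\infty$.

Suppose first that $s_\infty>0$. Take $p$ attaining $\rho^*(s_\infty)$, and any $0<r<\rho^*(s_\infty)$. Then (5.8) holds for some

$$\xi>s_\infty^{-1}-1=\lim\Lambda/\log R .$$

Put $h=\lfloor\log_MR\rfloor-1$, so that $\mathcal R_2\le R$ by (2.1). Then

$$nM^{-\xi h}\le M^{2\xi}\alpha\,e^{\Lambda-\xi\log R}=o(\alpha).$$

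Also $e^{-c'n}=o(\alpha)$, by $(\mathrm C_2)$. So (5.10) shows that $r'n$ is attained at level $\alpha$ for every $r'<\rho^*(s_\infty)$.

Suppose next that $s_\infty=0$, which includes the case of fixed $R$. Take $h=0$ and $M=\lfloor R\rfloor$. Fix $p,r,\beta$ as in Lemma 5.4, and let

$$m=\lceil r^{-1}\log M+\Lambda^{1/2}\rceil=o(\Lambda).$$

We add a confirmation step, in the manner of Yamamoto and Itoh (1979). When a child is proposed, take $\lceil(1+\eta)\Lambda/D_0\rceil$ responses at its left endpoint and $\lceil(1+\eta)\Lambda/D_1\rceil$ at its right endpoint. Move to the child only if $\prod f_0/f_1\ge2e^\Lambda$ for the first sample and $\prod f_1/f_0\ge2e^\Lambda$ for the second. The new points lie on the grid of the current cell, so (2.1) still applies.

By Markov's inequality, a wrong child is confirmed with probability at most $\alpha/(2n)$. So, except with probability $\alpha/2$, no wrong move is ever made. From a cell containing $\theta$, the correct child is proposed and confirmed with probability tending to 1.

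The budget allows $\ell\sim nJ/\{(1+\eta)\Lambda\}$ stages, and $\ell/\Lambda\to\infty$ by $(\mathrm C_2)$. Hence (5.7), with $\delta=\eta$, shows that the exponent $(1-2\eta)\ell\log M$ is attained at level $\alpha$ for large $n$. As $\eta$ is arbitrary,

$$H_q(n,\alpha,R)\ge\{1-o(1)\}\,nJ\Lambda^{-1}\log\lfloor R\rfloor .$$

If $R\to\infty$, the right-hand side is asymptotic to $n\rho^*(s)$, by (3.3). ∎

### 5.4. Proof of Theorem 3.3

*Lower bound.* Suppose that, along a subsequence, nested uniform procedures attain $H=(1+\epsilon)Jn/\Lambda$ at level $\alpha$. Let $\mathcal J_t$ be the interval in force at time $t$. Fix $\eta\le\frac14$, and let $\tau_u(\theta)$ be the first $t\le n$ such that

$$\mathcal J_t\subseteq[\theta-(1-2\eta)e^{-u},\ \theta+\eta^{-1}e^{-u}].$$

Condition (5.3) holds because the intervals are nested. If $\theta'\in A_u(\theta)$ and $\tau_u(\theta)\le n$, then

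$$\eta e^{-u}\le x_n-\theta'\le2\eta^{-1}e^{-u}.$$

This confines $u$ to an interval of length $\log(2/\eta^2)$, so (5.1) holds with $\mu=\eta\log(2/\eta^2)$. With $\lambda=\Lambda-2\log\Lambda$ and $\alpha'\le\alpha$, the right-hand side of (5.2) is $o(H)$.

Two further events have probability tending to 1. By Lemma 5.1, some $x_{t^*}$ with $t^*\le n$ is within $ne^{-H}$ of $\theta$. By uniformity and a union bound, $|x_t-\theta|\ge n^{-2}|\mathcal J_t|$ for every $t\le n$.

On these events all of $\mathcal J_{t^*}$ lies within $2n^3e^{-H}$ of $\theta$. So, for large $n$, $\tau_u\le t^*$ whenever $u\le H'=H-4\log n$. Note that $H'\sim H$. If $t<\tau_u$ for such a $u$, then $\mathcal J_t$ contains both $x_{t^*}$ and a point at distance at least $\frac12n^4e^{-H}$ from $\theta$. For large $n$ this implies

$$\operatorname{dist}(\theta,\mathcal J_t)\le\eta|\mathcal J_t|. \tag{5.11}$$

Let $\chi_t$ be the indicator of (5.11), and define

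$$a_t=(\theta-\min\mathcal J_t)_+,\qquad a_t'=(\max\mathcal J_t-\theta)_+,\qquad c_t=\max\{a_t/(1-2\eta),\ \eta a_t'\}.$$

Since $t<\tau_u$ is equivalent to $e^{-u}<c_t$, with probability tending to 1 we have

$$\int_0^{H'}V_u\,du\le X\equiv\sum_{t=1}^n\chi_t\,1(x_t\le\theta)\log_+\frac{c_t}{\theta-x_t}.$$

Let $X'$ and $c_t'$ be the mirror images of $X$ and $c_t$. Lemma 5.2 and its mirror image give

$$X+X'\ge\{1-o_p(1)\}(1-\eta)\lambda H/J=\{1-o_p(1)\}(1-\eta)(1+\epsilon)n. \tag{5.12}$$

On the other hand, $x_t$ is uniform on $\mathcal J_t$ given $\theta$ and the earlier batches, and $\int_0^c\log(c/y)\,dy=c$. When $\chi_t=1$ we have $a_t+a_t'\le(1+\eta)|\mathcal J_t|$. Hence

$$E(X+X')\le\sum_tE\Big(\chi_t\frac{c_t+c_t'}{|\mathcal J_t|}\Big)\le n(1+\eta)\Big(\frac1{1-2\eta}+\eta\Big).$$

Since $X+X'\ge0$, this contradicts (5.12) when $\eta$ is small.

*Attainability.* We use likelihood-ratio confidence sequences of the kind described by Robbins (1970). Fix $\eta>0$ and an integer $g$, and divide the sampling into epochs of at most $g$ batches. At the start of an epoch, rescale the current interval to $\mathcal K_0=[0,1]$. Put

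$$\nu_{-1}=0,\qquad\nu_i=(1+\eta)\Lambda e^{(i+1)\eta}/J\quad(i\ge0).$$

For $i=0,\ldots,g-1$, the interval $\mathcal K_i$ will have length $e^{-i\eta}$. Place on it a randomly offset, equally spaced grid of $\lceil(\nu_i-\nu_{i-1})e^{-i\eta}\rceil$ points. Let $L$ be the likelihood of all responses obtained so far in this epoch. Say that $y\in\mathcal K_i$ *survives* if

$$2e^\Lambda L(y)>\int_0^1L(z)\,dz .$$

If the survivors fit in a closed subinterval of $\mathcal K_i$ of length $e^{-(i+1)\eta}$, take that subinterval as $\mathcal K_{i+1}$. Otherwise abandon the epoch, and begin the next one on $\mathcal K_i$.

An epoch uses at most

$$(1+\eta)\{1+g(e^\eta-1)\}\Lambda/J+g \tag{5.13}$$

observations. If completed, it contracts the interval by the factor $e^{-g\eta}$.

Under $P_\theta$, the ratio $\int_0^1L/L(\theta)$ is a nonnegative martingale with mean 1. By the maximal inequality, an epoch loses $\theta$ with probability at most $\alpha/(2n)$. So all the intervals contain $\theta$, except with probability $\alpha/2$.

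We claim that an epoch is completed with probability tending to 1, uniformly in $\theta\in\mathcal K_0$. It has $O(\Lambda)$ points, each with conditional density at most $e^{g\eta}$. So, with probability $1-O(\Lambda^{-1})$, none is within $\Lambda^{-2}$ of $\theta$. In that case $\int_0^1L\ge\Lambda^{-2}L(\theta)$, and every survivor satisfies

$$\log\{L(\theta)/L(y)\}<\Lambda+\log(2\Lambda^2).$$

If $y\le\theta$ and both lie in $\mathcal K_i$, then batches $0,\ldots,i$ have put at least $\nu_i(\theta-y)-g$ points in $(y,\theta]$. Apply the law of large numbers within each batch, ordering its points by distance from $\theta$. Uniformly in $y$, this gives

$$\log\{L(\theta)/L(y)\}\ge D_0\nu_i(\theta-y)-o_p(\Lambda).$$

The corresponding bound with $D_1$ holds for $y>\theta$. So the survivors have diameter at most

$$\{1+o_p(1)\}\frac{\Lambda}{J\nu_i}=\frac{1+o_p(1)}{1+\eta}\,e^{-(i+1)\eta},$$

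which proves the claim.

Let $\ell$ be the integer part of $n$ divided by (5.13). Run $\ell$ epochs, and report the midpoint of the last interval. Since $\ell/\Lambda\to\infty$, inequality (5.7) shows that the exponent $(1-2\eta)\ell g\eta$ is attained at level $\alpha$ for large $n$. Therefore

$$\liminf_{n\to\infty}\frac{\Lambda H_{\mathrm{nest}}(n,\alpha)}{Jn}\ge\frac{(1-2\eta)g\eta}{(1+\eta)\{1+g(e^\eta-1)\}}.$$

Let $g\to\infty$ and then $\eta\to0$. ∎
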